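# How Much Does Tractability Help in Offline RL? Tight Bounds for Conditioning on Expected Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-model approaches to offline Reinforcement Learning (RL) must draw actions that are both likely under the model and high in expected return. Liu et al. (2024) argued empirically that this is easier when the model can compute arbitrary marginals. This paper determines how much easier, for arbitrary distributions.

Let $W$ be the normalizing constant of the return-weighted policy. Next-token access requires $\Omega(1/W)$ queries. In deterministic environments, marginals reduce the cost to $W^{-1/4}$, and no adaptive algorithm has a better exponent, even with infinitely precise answers. In stochastic environments the exponent becomes $\max_{0\le\theta\le1}\theta(1-\alpha\theta)$, where $1-\alpha$ measures the role of luck. For marginals of finite precision, this whole curve is optimal. Once $\alpha\le1/2$, it cannot be improved by any class of linear queries or, under the randomized Strong Exponential Time Hypothesis (SETH), by full access to a probabilistic circuit.

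## 1 Introduction

Offline RL via sequence modeling (RvS) learns a distribution over trajectories and turns decision making into inference in that distribution (Chen et al., 2021; Janner et al., 2021). Liu et al. (2024) identified this inference step as a bottleneck. They showed that conditioning on expected return is NP-hard, and proposed Trifle, a heuristic that uses exact marginals to propose better actions.

Their work leaves its motivating question open in theory. NP-hardness does not say whether marginals can beat rejection sampling, and Trifle has no bound on its rejection rate. This paper asks: *by how much do arbitrary marginals reduce the cost of sampling actions with high expected return?* It makes three contributions.

*A quartic speedup, and no more.* In deterministic environments, the optimal number of marginal queries is the fourth root of the cost of rejection sampling. The sampler adapts a technique from kernel density estimation (Charikar et al., 2020). The matching lower bound is unconditional and allows adaptive queries with exact answers.

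*A sharp trade-off in stochastic environments.* The speedup fades as luck accounts for more of the high returns. We give a sampler for every level of luck and show that it is optimal at finite precision.

*A limit on stronger forms of tractability.* We also find the optimal exponent for models that compute arbitrary expectations, and for explicit circuits. Beyond a critical level of luck, both are no better than marginals.

## 2 Preliminaries

**Conditioning on expected return.** A trajectory $x\in\Sigma^n$ consists of action tokens $a$ together with state and reward tokens. The sequence model, given the current state, is an arbitrary distribution $p$ on $\Sigma^n$. We express returns through a known additive cost
$$c(x)=\sum_{i=1}^n c_i(x_i),\qquad c_i\ge0,\qquad \bar c(a)=\mathbb E_p[c\mid a].$$
For example, a reward token may cost $\beta$ times its shortfall from the maximum reward. The goal is to sample from
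$$\pi(a)=\frac{p(a)\,h(\bar c(a))}{W},\qquad W=\mathbb E_p\,h(\bar c(a)),\tag{1}$$
for one of two targets.

- The *soft target* has $h(u)=e^{-u}$. It minimizes $\mathbb E_\pi\bar c+\mathrm{KL}(\pi\|p)$.
- The *hard target* has $h(u)=e^{-r}\mathbf 1[u\le r]$. It is the policy $p(a\mid\mathbb E[V]\ge v)$ of Liu et al. Here any scale $\beta>0$ may be used.

In both cases $h(u)\le e^{-u}$.

**Levels of tractability.** We compare three kinds of query.

- A *next-token query* returns the probability of a prefix, with actions preceding their rewards.
- A *marginal query* returns $p(B)$ for a box $B=B_1\times\dots\times B_n$, where $B_i\subseteq\Sigma$. For binary tokens, this is the probability of a partial assignment. An oracle of *precision* $\eta$ returns a fixed value in $(1\pm\eta)p(B)$ for each box.
- A *linear query* returns $\mathbb E_pf$ for any function $f$ chosen by the algorithm.

Smooth, decomposable probabilistic circuits (PCs) efficiently answer linear queries for product functions $f$ (Choi et al., 2020). With $O(n|\Sigma|)$ marginal queries, one can compute $\bar c(a)$ or sample from $p(\cdot\mid B)$ token by token.

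## 3 How Much Tractability Matters

The answer depends on how $W$ compares with
$$Z=\mathbb E_p\,e^{-c(x)},$$
the normalizer for *realized* cost. Jensen's inequality gives $W\le Z$. Call an instance a **$(w,\alpha)$-instance** if
$$W\ge w\qquad\text{and}\qquad Z\le3w^{\alpha}.$$
Here $\alpha\in[0,1]$, and algorithms are told both parameters. Throughout, $\lambda=\ln(1/w)$. Two scenarios illustrate $\alpha$ for the soft target.

**Scenario #1.** If the actions determine the return, then $Z=W$, and we may take $\alpha=1$.

**Scenario #2.** In a stochastic environment, poor actions sometimes earn high returns (Paster et al., 2022). This raises $Z$ above $W$ and lowers $\alpha$, but $\alpha$ need not decay with the horizon. Suppose the token costs lie in $[0,b]$ and are independent given $a$, and put $\gamma=(1-e^{-b})/b$. Since $e^{-u}\le1-\gamma u$ on $[0,b]$, we have $Z\le\mathbb E e^{-\gamma\bar c}\le W^\gamma$. So we may take $\alpha=\gamma$.

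Define
$$\rho(\alpha)=\max_{0\le\theta\le1}\theta(1-\alpha\theta)=\begin{cases}1-\alpha,&\alpha\le1/2,\\[2pt]1/(4\alpha),&\alpha\ge1/2.\end{cases}\tag{2}$$

An exponent $k$ is *achievable* if $\pi$ can be sampled within total variation distance $\delta$ using
$$w^{-k}\,\mathrm{poly}\big(n,|\Sigma|,\lambda,\log(1/\delta)\big)$$
expected queries and arithmetic operations. It is *necessary* if, for every $\varepsilon>0$, no algorithm reaches distance $1/2$ with $w^{-k+\varepsilon}\mathrm{poly}(n)$ expected queries, even on binary tokens. For an explicit PC, we count time and allow factors polynomial in its size.

**Theorem 1.** *Fix $\alpha\in[0,1]$. On $(w,\alpha)$-instances, the following exponents hold for both targets, except where noted.*

| Access | Achievable | Necessary |
|---|---|---|
| Next-token queries | | $1$ |
| Exact marginals | $\rho(\alpha)$ | $\max\{1-\alpha,\ \frac12-\frac\alpha4\}$ |
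| Marginals of inverse-polynomial precision | $\rho(\alpha)$, soft target | $\rho(\alpha)$ |
| All linear queries | $1-\alpha$ | $1-\alpha$ |
| Explicit PC | $1-\alpha$ | $1-\alpha$, under randomized SETH |

The bounds for exact marginals agree when $\alpha\le1/2$ and when $\alpha=1$. At $\alpha=1$ the hard instances are deterministic, which gives the following.

**Corollary 2.** *Suppose the actions determine the return and $W$ is known within a factor of three. Sampling the soft target takes $\Omega(1/W)$ next-token queries in the worst case. With exact marginals it takes $W^{-1/4\pm o(1)}$ queries, up to factors polynomial in $n$ and $|\Sigma|$.*

Sections 4 and 5 prove the upper bounds. Section 6 presents the lower bounds.

## 4 Exploiting Marginals

We first build a proposal that covers trajectories of low realized cost (Section 4.1), and then correct it for luck (Section 4.2). Fix $\delta\le1/4$ and set
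$$\rho=\rho(\alpha),\qquad \ell=\rho\lambda,\qquad J=\lceil\ln(1/(w\delta))\rceil+2.$$

### 4.1 From Realized Returns...

For $\theta\in(0,1]$, draw independent standard exponentials $U_1,\dots,U_n$. Define a *$\theta$-box* by $B_i=\{y:\theta c_i(y)\le U_i\}$. Then
$$\Pr[x\in B]=e^{-\theta c(x)}.\tag{3}$$
A large $\theta$ filters out costly trajectories more strongly, but it takes more boxes to cover the good ones. We balance these effects separately at each cost level.

For $0\le j<J$, let *shell $j$* be $\{x:j\le c(x)<j+1\}$. Put $\theta_0=1$ and $\theta_j=\min\{1,\ell/j\}$ for $j\ge1$. For each $j$, draw
$$m=\lceil8e^{\ell+1}\ln(2|\Sigma|^n/\delta)\rceil$$
independent $\theta_j$-boxes, and let $\nu_j(x)$ be the fraction that contain $x$. Define
$$g_j(x)=2e^{-(1-\theta_j)j}\,\nu_j(x),\qquad G=\sum_{j<J}\mathbb E_p\,g_j.$$

**Lemma 3.** *With probability at least $1-\delta$, every $j<J$ and every $x$ in shell $j$ satisfy*
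$$e^{-c(x)}\le g_j(x)\le11e^{-c(x)}.\tag{4}$$
*Moreover, $\mathbb E\,G\le6Jw^{1-\rho}$.*

*Proof.* On shell $j$ we have $\theta_jc(x)\le\ell+1$. By (3), the expected number of boxes containing $x$ is at least $8\ln(2|\Sigma|^n/\delta)$. Chernoff's inequality and a union bound show that, with probability at least $1-\delta$, every such $\nu_j(x)$ is within a factor of two of $e^{-\theta_jc(x)}$. Since $0\le c(x)-j<1$ and $4e<11$, this gives (4).

By (3) and Jensen's inequality,
$$\mathbb E\,G\le2\sum_je^{-(1-\theta_j)j}Z^{\theta_j}\le6\sum_j\exp\big(-(1-\theta_j)j-\alpha\theta_j\lambda\big).$$
If $\theta_j=1$, the summand is $w^\alpha\le w^{1-\rho}$. Otherwise $j=\rho\lambda/\theta_j$, and (2) gives
$$(1-\theta_j)j+\alpha\theta_j\lambda=\lambda\Big(\frac{\rho}{\theta_j}+\alpha\theta_j-\rho\Big)\ge\lambda(1-\rho).\qquad\square$$

Query the probabilities of all $Jm$ boxes. Choose a shell $j$ and one of its boxes $B$ with probability proportional to $e^{-(1-\theta_j)j}p(B)$, and draw $x\sim p(\cdot\mid B)$. This produces the pair $(j,x)$ with probability
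$$p(x)\,g_j(x)/G.\tag{5}$$

### 4.2 ...To Expected Returns

The natural acceptance probability involves $\mathbb E[e^{-c}\mid a]$, which marginals do not provide. We use instead the fact that every action often does nearly as well as its mean. By Markov's inequality,
$$u(a):=p\big(c\le\bar c(a)+1\mid a\big)\ge\frac1{\bar c(a)+1}.\tag{6}$$

Let $K_0=\lceil2J\ln(1/\delta)\rceil$. One *trial* has four steps.

1. Draw $(j,x)$ from (5), and let $a$ be the actions in $x$. Reject unless $x$ lies in shell $j$ and $c(x)\le\bar c(a)+1\le J-1$.
2. Draw fresh trajectories from $p(\cdot\mid a)$ until one has cost at most $\bar c(a)+1$, or until $K_0$ have been drawn. Let $K$ be the number drawn.
3. Continue with probability $(K/K_0)\,h(\bar c(a))\,e^{c(x)-1}$, and otherwise reject.
4. Evaluate $g_j(x)$. Abort if (4) fails at $x$. Otherwise output $a$ with probability $e^{-c(x)}/g_j(x)$.

The probability in Step 3 is at most one, because $h(\bar c)\le e^{-\bar c}$ and $c(x)\le\bar c+1$. The sampler runs at most
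$$R=\lceil2eK_0(G/w)\ln(1/\delta)\rceil$$
trials and returns the first output. If there is none, it returns an arbitrary action.

To prove correctness, assume (4). We have $\mathbb E K=\big(1-(1-u(a))^{K_0}\big)/u(a)$. So a trial outputs an action with $\bar c(a)\le J-2$ with probability
$$p(a)\,u(a)\,\frac{h(\bar c(a))\,\mathbb EK}{eK_0G}=\frac{W\pi(a)}{eK_0G}\Big(1-(1-u(a))^{K_0}\Big).$$
By (6), the last factor lies in $[1-\delta,1]$. The actions with $\bar c(a)>J-2$ have total $\pi$-mass at most $w\delta/W\le\delta$.

An accepted action is therefore within distance $2\delta$ of $\pi$, and each trial succeeds with probability at least $w/(2eK_0G)$. All $R$ trials fail with probability at most $\delta$. Including the event that (4) fails, the total error is at most $4\delta$.

Each trial uses polynomially many queries. By Lemma 3, both $Jm$ and $\mathbb ER$ are at most $w^{-\rho}$ times a polynomial. This proves the query bound for exact marginals.

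## 5 Implementation

**Running time.** Evaluating $g_j(x)$ takes $O(mn)$ operations, which is why it comes last. Each execution of Step 4 ends the algorithm with probability at least $1/11$. It is therefore executed at most eleven times in expectation, and the running time also has exponent $\rho$.

**Finite precision.** Consider the soft target with precision $\eta\le\delta/(C(n|\Sigma|+J))$ for a large constant $C$. Token-by-token sampling changes each trajectory probability by a factor $1\pm O(\delta)$. The computed $\bar c(a)$ has relative error $O(\eta)$, and hence additive error $O(\delta)$ on retained actions. The bound (6) weakens to $u(a)\ge1/(2J)$, which $K_0$ allows for. The same analysis then gives error $O(\delta)$.

**Linear queries and circuits.** The queries $\mathbb E_p[e^{-c}\mathbf 1_B]$ involve product functions, and they let us sample directly from $p(x)e^{-c(x)}/Z$. Use this proposal and omit the shell test and Step 4. The analysis applies with $G=Z\le3w^\alpha$ and gives exponent $1-\alpha$.

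## 6 Optimality

Each query lower bound below holds for arbitrarily small $w$, on $\mathrm{polylog}(1/w)$ binary tokens.

### 6.1 Exact Marginals

**Theorem 4.** *Exponent $\frac12-\frac\alpha4$ is necessary for exact marginal queries. For $\alpha=1$, this holds in deterministic environments.*

The proof is in Appendix B. Exact answers can be subtracted from one another, so a good action may be detectable however small its share of each answer. We must hide it from every linear combination of the queries.

To do so, view actions as sets whose cost is proportional to their size. Take $M$ nearly disjoint sets. Put random masses on all their pairwise unions, and plant one of the sets itself. The model is then an $M\times M$ matrix, and the good action is its only nonzero diagonal entry. Every marginal query turns out to be a matrix of rank $M^{o(1)}$, so locating that entry takes $M^{1-o(1)}$ queries.

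With the right scaling, the planted action has probability about $M^{-2}$ and weight $e^{-c}$ about $M^{-2}$. Thus $W\approx M^{-4}$.

### 6.2 The Full Trade-off

**Theorem 5.** *Exponent $\rho(\alpha)$ is necessary for marginal queries of any precision $\eta=w^{o(1)}$.*

The proof is in Appendix C.

### 6.3 Weaker and Stronger Models

**Theorem 6.** *Exponent $1$ is necessary for next-token queries, even in deterministic environments. Exponent $1-\alpha$ is necessary for linear queries and, under randomized SETH, for explicit PCs.*

The proof is in Appendix D. Marginal queries are linear, so Theorems 4–6 complete the proof of Theorem 1.

## 7 Related Work and Conclusion

The objective and the question come from Liu et al. (2024). Their multi-step proposal treats rewards as independent, an approximation that the sampler above does not need. Paster et al. (2022) and Brandfonbrener et al. (2022) showed that luck biases return conditioning. Theorem 1 gives the computational cost of removing that bias for action sequences.

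The closest algorithmic work is on kernel density estimation. Random boxes are a form of bit-sampling hashing (Indyk and Motwani, 1998), and Charikar and Siminelakis (2017) used hashing for importance sampling. Charikar et al. (2020) tuned the hash separately on distance shells and obtained query exponent $1/4$ for a preprocessed point set. That idea and that exponent are theirs. Section 4.1 carries them over to implicit distributions, using a covering correction in the style of Karp and Luby (1983).

What is new here is the expected-return trade-off and the lower bounds. Charikar et al. improve their exponent to about $0.173$ by data-dependent hashing. Theorem 4 rules out any such improvement through marginal queries. Its proof uses the set designs of Nisan and Wigderson (1994) and a Gaussian argument familiar from adaptive sensing (Arias-Castro et al., 2013).

Broadrick et al. (2025) showed, assuming $\mathrm{FP}\ne\#\mathrm P$, that tractable marginals do not imply tractable soft evidence. Corollary 2 gives the optimal black-box cost of sampling under soft evidence. Block and Polyanskiy (2023) and Zhu and Lu (2026) prove sampling lower bounds for sample and prefix access. Jeon et al. (2026) study reward-guided sampling from masked diffusion models with a verifier.

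In summary, marginals give a polynomial speedup for every $\alpha>0$. In deterministic environments it is exactly quartic, and circuits remove the dependence on $1/W$ up to logarithms. When $\alpha\le1/2$, marginals already provide all the worst-case benefit that circuits do.

**Limitations.** For infinitely precise marginals and $1/2<\alpha<1$, the optimal exponent remains open. Our bounds there differ by at most $1/24$. All bounds are worst-case, and $1/W$ can be exponential in the horizon. For general costs on non-binary tokens, the sampler needs set-valued evidence. Finally, as in Liu et al., $\bar c(a)$ is the model's conditional expectation for an action sequence. We do not address learning error, confounding or closed-loop control.

## References

- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
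- D. Brandfonbrener et al. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.
- O. Broadrick, S. Agarwal, G. Van den Broeck, M. Bläser. The limits of tractable marginalization. arXiv:2506.12020, 2025.
- M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.
- M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.
- L. Chen et al. Decision Transformer: Reinforcement learning via sequence modeling. *NeurIPS*, 2021.
- Y. Choi, A. Vergari, G. Van den Broeck. Probabilistic circuits: A unifying framework for tractable probabilistic models. Technical report, 2020.
- P. Indyk, R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.
- M. Janner, Q. Li, S. Levine. Offline reinforcement learning as one big sequence modeling problem. *NeurIPS*, 2021.
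- K. Jeon, T.-D. Vuong, M. Tao. VGB for masked diffusion model. arXiv:2606.28301, 2026.
- R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.
- X. Liu, A. Liu, G. Van den Broeck, Y. Liang. A tractable inference perspective of offline RL. *NeurIPS*, 2024. arXiv:2311.00094.
- N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- K. Paster, S. McIlraith, J. Ba. You can't count on luck. *NeurIPS*, 2022.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

# Supplementary Material

## A Conventions and a Masking Lemma

Asymptotics refer to $w\to0$. Each query lower bound uses a random instance with a *planted action*. With probability $1-o(1)$, it is a $(w,\alpha)$-instance and $\pi$ gives the planted action mass $1-o(1)$. This holds for the soft target, and for the hard target with the stated $r$.

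Take a sampler with error $1/2$ and at most $T/4$ expected queries, and cut it off after $T$ queries. It finds the planted action with probability at least $1/4-o(1)$. We may fix its coins and define it arbitrarily on invalid answers. So it suffices to show that a deterministic $T$-query algorithm finds the planted action with probability $o(1)$.

A *flag* is a binary reward token that costs nothing when it is $0$. In Appendices B and C, each action bit is also copied into a reward token. A box then amounts to a subcube of actions and a set of flag values.

**Lemma 7.** *Let $\xi$ be a standard Gaussian vector. A deterministic algorithm adaptively chooses pairs $(\phi_s,d_s)$ for $s\le T$. In experiment 0 it is told $\langle\phi_s,\xi\rangle$. In experiment 1 it is told $\langle\phi_s,\xi\rangle+d_s$. Call a run $\gamma$-masked if some $\Delta$ with $\|\Delta\|\le\gamma$ satisfies $\langle\phi_s,\Delta\rangle=d_s$ for all $s$. Then every event $A$ of the transcript satisfies*
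$$\Pr\nolimits_1[A]\le\Pr\nolimits_0[A]+\Pr\nolimits_0[\text{the run is not }\gamma\text{-masked}]+\gamma/2.$$

*Proof.* Stop the algorithm just before the first query that would make the run unmasked. This decision depends only on earlier answers.

For a query that is asked, write $\phi_s=\sum_{i<s}b_i\phi_i+\phi_s^\perp$, with $\phi_s^\perp$ orthogonal to the earlier vectors. Given the past, the answer is Gaussian with variance $\|\phi_s^\perp\|^2$ in both experiments. The two means differ by
$$d_s-\sum_{i<s}b_id_i=\langle\phi_s^\perp,\Delta\rangle,$$
where $\Delta$ is any mask for the stopped run. In particular, they agree if $\phi_s^\perp=0$.

By the chain rule and Bessel's inequality, the stopped transcripts have KL divergence at most $\gamma^2/2$. Apply Pinsker's inequality to the event that the run is stopped or ends in $A$. $\square$

In our applications the planted action has a uniform index $I\in[M]$, experiment 1 is the true instance, and the answers in experiment 0 do not depend on $I$. The output of experiment 0 is then correct with probability at most $1/M$. It remains to show that its run is $o(1)$-masked for all but an $o(1)$ fraction of the indices $I$.

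## B Proof of Theorem 4

**The instance.** Let $q$ be a large prime, $t=\lfloor\sqrt q\rfloor$, $M=q^t$ and $\mu=\ln M$. Let $y_1,\dots,y_M\subseteq\mathbb F_q^2$ be the graphs of the polynomials of degree below $t$. Then $|y_i|=q$, and $|y_i\cap y_j|<t$ for $i\ne j$. Actions are subsets of $\mathbb F_q^2$, written as $q^2$ bits.

Let the set of flag values be $F=\{0\}$ if $\alpha=1$, and $F=\{0,1\}$ otherwise. Choose $I\in[M]$ uniformly and assign masses as follows.

- For each pair $\{i,j\}$ with $i\ne j$ and each $f\in F$, put mass $\mu+\xi_{\{i,j\},f}$ on action $y_i\cup y_j$ with flag $f$. The $\xi$'s are independent standard Gaussians.
- Put mass $1$ on the planted action $y_I$ with flag $0$.

Dividing by the total mass gives $p$. Let $S=\mu|F|\binom M2$, and define $E$ and $w$ by
$$(2-t/q-\alpha)E=\alpha\ln(2S)+\ln\mu,\qquad w=\frac{e^{-E}}{2S}.$$
Each element of an action costs $E/q$, and flag $1$ costs $6\lambda$. For the hard target take $r=E$. These choices give
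$$e^{-(2-t/q)E}=\frac{w^\alpha}{\mu},\qquad \lambda=\frac{4+o(1)}{2-\alpha}\ln M.\tag{7}$$

With probability $1-o(1)$, every Gaussian has absolute value at most $\mu/4$. The total mass then lies in $[3S/4,2S]$, so the planted action contributes between $w$ and $8w/3$ to both $W$ and $Z$.

Every union costs more than $(2-t/q)E$. By (7), the unions contribute at most $w^\alpha/\mu$ to $Z$. Hence this is a $(w,\alpha)$-instance.

If $\alpha=1$, the unions contribute at most $w/\mu$ to $W$. If $\alpha<1$, each union has flag $1$ with probability at least $3/8$. Its expected cost then exceeds $2\lambda$, and the unions contribute at most $w^2$. In both cases $\pi(y_I)=1-o(1)$.

**Queries have low rank.** For a subcube $B$ of actions, define the symmetric $M\times M$ matrix
$$Q_B(i,j)=\mathbf 1[y_i\cup y_j\in B],$$
including its diagonal.

**Lemma 8.** *Every subcube $B$ satisfies $\operatorname{rank}Q_B\le4^t$.*

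*Proof.* The subcube requires some set $P$ of elements and forbids some set $P_0$.

Suppose $|P|<2t$. Row $i$ is zero if $y_i$ meets $P_0$, and is otherwise determined by $y_i\cap P$. So there are at most $4^t$ distinct nonzero rows.

Otherwise fix $P'\subseteq P$ of size $2t$. If $Q_B(i,j)=1$, then $y_i$ or $y_j$ contains at least $t$ elements of $P'$. Each $t$-element set lies in at most one $y_i$, so at most $\binom{2t}t\le4^t/2$ indices have this property. Their rows and columns contain every nonzero entry. $\square$

**Masking.** Give the algorithm unnormalized masses, and the total mass as one extra query. Up to a known constant, each answer is $\langle\phi,\xi\rangle+d$. Here $\phi$ indicates the atoms $(\{i,j\},f)$ in the box, and $d$ indicates whether the box contains the planted trajectory.

Run experiment 0. Let $\Pi$ be the orthogonal projection onto the span of the columns of all queried matrices $Q_B$. It does not depend on $I$. By Lemma 8,
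$$\sum_i\Pi_{ii}=\operatorname{rank}\Pi\le(T+1)4^t.$$
If $T=o(M/4^t)$, then $\Pi_{II}=o(1)$ for all but an $o(1)$ fraction of $I$. For such an $I$, put
$$v=\frac{e_I-\Pi e_I}{1-\Pi_{II}}.$$
Then $v_I=1$ and $\sum_{j\ne I}v_j^2=\Pi_{II}/(1-\Pi_{II})=o(1)$. Since $v$ is orthogonal to column $I$ of every queried matrix,
$$Q_B(I,I)=-\sum_{j\ne I}v_j\,Q_B(j,I).\tag{8}$$

Define $\Delta_{\{I,j\},0}=-v_j$ for $j\ne I$, and set its other coordinates to zero. If a box allows flag $0$, then (8) says exactly that $\langle\phi,\Delta\rangle=d$. If it forbids flag $0$, both sides are zero. So the run is $o(1)$-masked.

By Lemma 7, $\Omega(M/4^t)=M^{1-o(1)}$ queries are necessary. By (7), this is $w^{-(2-\alpha)/4+o(1)}$. $\square$

## C Proof of Theorem 5

Theorems 4 and 6 cover $\alpha=1$ and $\alpha\le1/2$. Let $1/2<\alpha<1$ and fix any $\kappa>2\alpha$.

**The instance.** Choose a constant $\zeta\in(0,1/2)$ small enough that $\zeta'=1-(1-\zeta)^\kappa$ exceeds $2\alpha\zeta$. Then choose $\sigma>\zeta$ with $2\alpha\sigma<\zeta'$ and $(2\alpha-1)\sigma<\zeta$.

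Actions have $k=\lceil\lambda^2\rceil$ bits, and each bit equal to $1$ costs $\lambda/(2\sigma k)$. Let $D$ and $D'$ be the product distributions with bit means $\zeta$ and $\zeta'$. Since $(1-\zeta)^\kappa=1-\zeta'$ and $\zeta^\kappa\le\zeta'$, every subcube satisfies
$$D(B)\le D'(B)^{1/\kappa}.\tag{9}$$

Let $N+1=\lfloor w^{-1/2}\rfloor$. Draw $N$ background actions from $D'$ and a planted action $y$ from $D$, each with mass $1/(N+1)$. The flag is $0$ for $y$ and a fair coin for the others. Flag $1$ costs $4\lambda$, and $r=\lambda/2$.

By Chernoff's inequality, with probability $1-o(1)$ the planted action has cost in $[(\alpha-\frac12)\lambda,\ \lambda/2]$, and the bits of every background action cost at least $\alpha\lambda$. Then $W\ge w$ and $Z\le3w^\alpha$. The background actions have expected cost at least $2\lambda$, so $\pi(y)=1-o(1)$.

**The oracle.** The oracle reports the background mass of a box whenever that is a legal answer, and the true mass otherwise.

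Put $b=16k/\eta$, and call a subcube *large* if $D'(B)\ge b/N$. With probability at least $1-3^ke^{-b/8}=1-o(1)$, every large subcube contains at least $b/2\ge2/\eta$ background actions. A box containing the planted trajectory allows flag $0$, so it retains at least half the mass of each background action in its subcube. Omitting $y$ is therefore legal on every large subcube.

Run the algorithm on background masses alone. Its queries and output are independent of $y$. By (9), the probability that some queried subcube contains $y$ and is not large is at most $T(b/N)^{1/\kappa}$. Outside this event, the run coincides with the real one. Its output equals $y$ with probability at most $(1-\zeta)^k=o(1)$.

Hence $T\ge w^{-1/(2\kappa)+o(1)}$ is necessary. Letting $\kappa$ decrease to $2\alpha$ gives exponent $1/(4\alpha)$. $\square$

## D Proof of Theorem 6

**Next-token queries.** Take $M=\lfloor1/w\rfloor$ equally likely actions, followed by a flag of cost $2\lambda$. The flag is $0$ for one uniformly random planted action and $1$ for all others. With $r=0$, we have $w\le W\le Z\le3w$, and the planted action has $\pi$-mass $1-o(1)$.

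A prefix query either ends before the flag and reveals nothing, or tests a single action. So $\Omega(M)$ queries are necessary.

In the remaining two cases we may assume $\alpha<1$.

**Linear queries.** Take $M=\lfloor w^{\alpha-1}/8\rfloor$ actions of probability $8w$ each, and a flag of cost $2\lambda+2$. A dummy action has the remaining probability and always has flag $1$. Choose the other flag probabilities so that
$$\bar c(i)=1+\xi_i/\lambda+2\lambda\,\mathbf 1[i\ne I],$$
where $\xi$ is standard Gaussian and $I$ is uniform.

With probability $1-o(1)$, all $|\xi_i|\le\lambda$, and these probabilities are valid. With $r=2$, the planted action contributes at least $8e^{-2}w\ge w$ to $W$, and the rest contribute at most $w^2$. Also $Z\le w^\alpha+w^2$.

Up to a known constant, every linear query returns $\langle\phi,\xi-2\lambda^2e_I\rangle$ for a known $\phi$. Let $\Pi$ project onto the span of the vectors $\phi$ queried in experiment 0. Then $\Delta=-2\lambda^2\Pi e_I$ is a mask, and its squared norm averages at most $4\lambda^4T/M$ over $I$. Lemma 7 gives $T=\Omega(M/\lambda^4)$.

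**Explicit circuits.** Take a CNF formula with $k$ variables and $m$ clauses, and let $w=2^{-\lceil k/(1-\alpha)\rceil}$. Make each assignment an action of probability $w$. Its flag is $1$ if a uniformly random clause is violated. A dummy action has the remaining probability and flag $1$. The flag costs $\lceil2\lambda\rceil m$, and $r=0$.

A clause with $j$ literals splits the assignments into $j+1$ subcubes on which its value is constant. So $p$ is a mixture of polynomially many product distributions, which is a smooth, decomposable PC.

We have $Z\le2^kw+w^2\le3w^\alpha$. If the formula is satisfiable, then $W\ge w$, while all non-satisfying actions contribute at most $w^2$.

A sampler with time $w^{-(1-\alpha)+\varepsilon}$ times a polynomial would therefore find a satisfying assignment with constant probability in time $2^{(1-\varepsilon')k}\mathrm{poly}(k,m)$. Here $\varepsilon'>0$ does not depend on the clause width, which contradicts randomized SETH. $\square$
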